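# Sharp Stability of Continuous-time Value Function Approximation in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function of a continuous-time system can be learned by regressing the immediate cost in a reproducing kernel Hilbert space and inverting a differential operator $U$. Ohnishi, Yukawa, Johansson and Sugiyama proved that $U$ is invertible, but did not bound the error of the value function by the mean-square error of the cost. In this paper, we obtain the sharp bound for Lipschitz dynamics with arbitrarily degenerate noise. For a Sobolev kernel of order $s$ in dimension $d$, we prove
$$\|f\|_\infty\le C\|Uf\|_{L^2}^{1-d/(2s)}\|f\|_{H^s}^{d/(2s)},$$
with the same exponent as when $U$ is the identity. The result covers every positive discount factor, undiscounted exponentially stable systems, and systems that leave the state domain. The exponent is optimal exactly when the system has a rest point. For discounted systems with neither rest points nor exits, we also determine the optimal worst-case exponent, which changes form at $s=d-1$. As a consequence, continuous-time Gaussian process regression attains the minimax pointwise rate.

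## 1 Introduction

Many physical control tasks are modeled by stochastic differential equations (SDEs). Their noise is usually degenerate: it may be absent, act on only some coordinates, or vanish at the target state. A theory of continuous-time (CT) value function (VF) approximation should therefore not depend on ellipticity.

Ohnishi et al. [1] gave such a framework in reproducing kernel Hilbert spaces (RKHSs). The VF and the immediate cost are related by $R=UV$, where $U$ is a known differential operator. Their main theorem states that $U$ maps an RKHS $\mathcal H_V$ bijectively onto an RKHS $\mathcal H_R$ with an explicit kernel. It assumes an invariant domain, and either a positive discount factor or a Gaussian kernel together with an attracting point.

However, noisy observations control the cost in $L^2$, whereas that theorem transfers errors measured in $\mathcal H_R$. Later quantitative analyses use ellipticity or hypoellipticity [2, 3, 4], or first convert the $L^2$ residual into a uniform one [5], which costs a power of the residual.

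In this paper, we replace invertibility by sharp stability estimates (Table 1). We also remove the invariance assumption and the restriction to Gaussian kernels in the undiscounted case.

**Table 1: Bounds on $\|f\|_\infty$, up to constants, when $\|f\|_{H^s}\le1$ and $\|Uf\|_{L^2}\le\delta$**

| Approach | Setting | Bound |
|---|---|---|
| [1, Theorem 1] | no exits | injectivity, no rate |
| Argument of [5], applied to $U$ | discounted, $s>d/2+3$ | $\delta^{2/(d+2)}$ |
| **Theorem 1** | finite effective horizon | $\delta^{1-d/(2s)}$ (sharp) |
| **Theorem 2** | discounted, no exits or rest points, $s\ne d-1$ | $\delta^{1-\max\{\frac{d-1}{2s},\frac{d-2}{2s-2}\}}$ (sharp) |

## 2 Problem setting

We fix a policy and write the closed-loop dynamics in $\mathbb R^d$ as
$$dX_t=h(X_t)\,dt+\eta(X_t)\,dW_t .$$
The solution starting from $x$ is $X^x_t$, and all solutions share the same Brownian motion. Matrices carry the Frobenius norm.

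**Assumption 1.** For some $\Lambda\ge1$ and all $x,y\in\mathbb R^d$, we have $|h(x)-h(y)|+|\eta(x)-\eta(y)|\le\Lambda|x-y|$.

Let $\mathcal X$ be a compact set equal to the closure of its nonempty interior $D$. Let $\tau=\tau^x$ be the exit time from $D$, and let $\beta\ge0$ be the discount factor.

**Assumption 2.** A closed, possibly empty set $\Gamma\subset\mathcal X$ is given such that, for every $x\in D$, $X^x_\tau\in\Gamma$ almost surely on $\{\tau<\infty\}$. Moreover, either

- (i) $\beta>0$, or
- (ii) $\beta=0$ and, for every $x\in D$, $\operatorname{dist}(X^x_k,\Gamma)\to0$ along the integers, almost surely on $\{\tau=\infty\}$.

The exit condition always holds when $\Gamma\supset\partial D$. The two cases of [1] have $\tau=\infty$, with $\Gamma=\emptyset$ and $\Gamma=\{x_\infty\}$ respectively, where $x_\infty$ is the attracting point.

The VF of an immediate cost $R$ is $V(x)=E\int_0^\tau e^{-\beta t}R(X^x_t)\,dt$. Let $C^2(\mathcal X)$ consist of the functions whose derivatives up to order two extend continuously from $D$ to $\mathcal X$. A VF in this class satisfies $R=UV$, where
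$$U:=\beta-\mathcal L,\qquad \mathcal Lf:=h\cdot\nabla f+\tfrac12\operatorname{tr}(\eta\eta^{\mathsf T}\nabla^2f).$$
We regard $\Gamma$ as the set of terminal states, on which $V=0$.

The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ and the Lipschitz constant $\operatorname{Lip}$ are taken on $\mathcal X$, with Lebesgue measure. Positive constants $c,C$ may change from line to line.

## 3 Anchored CT-VF approximation in RKHSs

We modify the procedure of [1] by building the terminal values into the kernel.

1. Choose an RKHS $\mathcal H_V$ with kernel $\kappa^V$, continuously embedded in $C^2(\mathcal X)$. As in [1], we suppose that it contains $V$. The $C^4$ kernels of [1] give such an embedding [6].
2. Pass to the closed subspace $\mathcal H_\Gamma:=\{f\in\mathcal H_V: f|_\Gamma=0\}$, whose kernel we denote by $\kappa^\Gamma$.
3. Estimate $R$ by regression in $\mathcal H_R:=U(\mathcal H_\Gamma)$.
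4. Apply $U^{-1}$ to the estimate.

Step 2 changes nothing if $\Gamma=\emptyset$. If $\Gamma=\{x_\infty\}$ and $\kappa^V(x_\infty,x_\infty)>0$, it gives
$$\kappa^\Gamma(x,y)=\kappa^V(x,y)-\frac{\kappa^V(x,x_\infty)\kappa^V(x_\infty,y)}{\kappa^V(x_\infty,x_\infty)} .$$
The next section bounds the amplification of errors in Step 4.

## 4 Theoretical analyses

**Definition 1.** The *speed* of the system is $\nu(x):=|h(x)|+|\eta(x)|$. A *rest point* is a zero of $\nu$. The *effective horizon* is $T:=1+1/\beta$ if $\beta>0$. If $\beta=0$, it is
$$T:=1+\sup_{x\in D,\ j\in\mathbb Z}E\,\#\{k\in\mathbb Z_{\ge0}: k<\tau,\ 2^j\le\nu(X^x_k)<2^{j+1}\}.$$

Thus an undiscounted system may run forever and still have $T<\infty$, provided that it spends a bounded expected time at each scale of speed.

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold.*

*(a) The operator $U$ is injective on $\{f\in C^2(\mathcal X):f|_\Gamma=0\}$. With the inner product $\langle Uf,Ug\rangle_{\mathcal H_R}:=\langle f,g\rangle_{\mathcal H_V}$ for $f,g\in\mathcal H_\Gamma$, the space $\mathcal H_R$ is an RKHS with kernel*
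$$\kappa(x,y)=U(K(\cdot,y))(x),\qquad K(x,y):=U(\kappa^\Gamma(x,\cdot))(y).$$

*In (b)–(d), suppose also that $D$ is a Lipschitz domain and that $T<\infty$.*

*(b) Every $f\in C^2(\mathcal X)$ with $f|_\Gamma=0$ satisfies*
$$\|f\|_\infty\le CT\big(r^{-d/2}\|Uf\|_2+r\operatorname{Lip}f\big),\qquad 0<r\le1,\tag{1}$$
*where $C$ depends only on $\Lambda$, $\mathcal X$ and the dimensions.*

*(c) Let $\mathcal H_V=H^s(D)$ with an equivalent norm, where $s>d/2+2$. For every multi-index $\alpha$ with $|\alpha|<s-d/2$, there is $C$ such that*
$$\|\partial^\alpha f\|_\infty\le C\|Uf\|_2^{1-\vartheta}\|f\|_{H^s}^{\vartheta}\quad\text{for all }f\in\mathcal H_\Gamma,\qquad \vartheta=\frac{|\alpha|+d/2}{s}.\tag{2}$$

*(d) In the setting of (c), suppose that $\Gamma\cap D$ is finite. Then $\vartheta$ is the smallest exponent for which (2) holds if and only if $\mathcal X$ contains a rest point.*

*Proof.* See Appendices A and B. ∎

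Part (a) contains [1, Theorem 1]. For $\beta>0$, take $\Gamma=\emptyset$. For $\beta=0$, apply (a) to $f-f(x_\infty)$. It shows that $Uf=0$ forces $f$ to be constant, and a Gaussian RKHS contains no nonzero constant [7].

Part (a) follows the argument of [1], and our contribution lies in the estimates. Parts (c) and (d) apply to Matérn kernels. Inequality (2) is the Gagliardo–Nirenberg inequality with the unobserved $\|f\|_2$ replaced by $\|Uf\|_2$.

The next proposition covers the two usual undiscounted tasks.

**Proposition 1.** *Let $\beta=0$ and let Assumption 1 hold. Condition (ii) of Assumption 2 holds and $T<\infty$ in each of the following cases.*

1. *$\sup_{x\in D}E\tau^x<\infty$.*
2. *For some $x_\infty\in\Gamma$ and $p,\lambda,A>0$, we have $E|X^x_t-x_\infty|^p\le Ae^{-\lambda t}|x-x_\infty|^p$ for all $x\in\mathcal X$ and $t\ge0$.*

*Proof.* See Appendix D. ∎

By (d), a system without rest points obeys a better estimate. In the discounted setting of [1], we can identify the best exponent valid for all such systems.

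**Theorem 2.** *Let Assumption 1 hold, let $\beta>0$ and $s>d/2+2$, and let $D$ be a Lipschitz domain. Suppose that $\tau^x=\infty$ almost surely for all $x\in D$, and that $\mathcal X$ contains no rest point. Put*
$$\vartheta_*:=\max\Big\{\frac{d-1}{2s},\ \frac{d-2}{2s-2}\Big\}.$$
*If $s\ne d-1$, then*
$$\|f\|_\infty\le C\|Uf\|_2^{1-\vartheta_*}\|f\|_{H^s}^{\vartheta_*}\quad\text{for all } f\in H^s(D).$$
*If $s=d-1$, the same holds with any exponent in $(\vartheta_*,1]$. For every $d\ge2$, there is a linear system satisfying these assumptions for which no exponent below $\vartheta_*$ is valid.*

*Proof.* See Appendix C. ∎

**Special case: linear-quadratic regulator.** Consider a stable closed loop $\dot x=\bar Ax$ on a Lyapunov ellipsoid, with $\Gamma=\{0\}$. By Proposition 1, estimate (2) holds for every $\beta\ge0$. It is sharp because the origin is a rest point.

Even for linear systems, (2) does not follow from an $L^2$ bound on $U^{-1}$. Take $\dot x=-x$ on the unit ball, $\Gamma=\emptyset$ and $0<\beta<d/2$. For $f_\rho=(\rho^2+|x|^2)^{-\beta/2}$, we have
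$$Uf_\rho=\beta\rho^2(\rho^2+|x|^2)^{-\beta/2-1}.$$
As $\rho\to0$, dominated convergence gives $\|Uf_\rho\|_2\to0$, while $\|f_\rho\|_2$ stays bounded below.

**The role of the effective horizon.** The condition $T<\infty$ cannot be omitted. Take $\dot x=-x^3$ on $[-1,1]$, with $\beta=0$ and $\Gamma=\{0\}$. A rescaled bump of height $\rho^{s-1/2}$ on $[\rho,2\rho]$ has bounded $H^s$ norm and $\|Uf\|_2\le C\rho^{s+2}$. Hence (2) fails.

## 5 Relations to existing works

First, Mou and Zhu [2] obtain improved approximation guarantees for CT policy evaluation under uniform ellipticity. Under the same condition, Mou [3] shows that model-free learning is statistically comparable to supervised learning. These works handle unknown dynamics, which we do not. For known dynamics and pointwise error, our results show that the regression rate requires no ellipticity.

Second, Nakano [5] treats possibly degenerate finite-horizon Hamilton–Jacobi–Bellman equations. He interpolates the residual between $L^2$ and a Lipschitz bound, and then uses a uniform stability estimate. For our operator, this gives $\delta^{2/(d+2)}$, however large $s$ is. Even with smooth coefficients, interpolating $Uf$ between $L^2$ and $H^{s-2}$ gives only $\delta^{1-d/(2s-4)}$. Our proof never differentiates $Uf$ and improves both powers, although it covers only linear equations.

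Third, kernels obtained by applying a differential operator in both arguments are classical in meshless collocation. See Giesl and Wendland [8] for deterministic dynamics, and Hamzi, Owhadi and Vaidya [4] for elliptic and hypoelliptic diffusions.

Lastly, several of our tools come from earlier work. The change of variables along a stochastic flow in Lemma A.2 is a localized form of the norm-equivalence argument used in [9]. Expressing minimax risk through a modulus of continuity is due to Donoho and Liu [10]. Our covariance estimate uses rank-one updates and convexity in the spirit of Mourtada and Rosasco [11].

## 6 Applications and practical implementation

**CTGP.** Suppose that we observe $y_i=R(x_i)+\epsilon_i$ for $1\le i\le n$, where $R=UV$ and $x_i\in\mathcal X$. The noises are i.i.d. $\mathcal N(0,\mu^2)$ with $\mu>0$, and are independent of the sequence $(x_i)$.

We assume that the conditional law of $x_i$, given the earlier points, dominates $p_0$ times Lebesgue measure on $\mathcal X$, for some $p_0>0$. This includes i.i.d. sampling from a density bounded below. It also includes a trajectory that is restarted uniformly with a fixed positive probability at each step, and upon exit.

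The CT Gaussian process (CTGP) estimator of [1], with the kernels of Theorem 1(a), is
$$\hat V_n(x)=[K(x,x_1),\dots,K(x,x_n)]\,(G+\mu^2I)^{-1}y,\qquad G_{ij}=\kappa(x_i,x_j).$$
Whenever $\partial^\alpha:\mathcal H_V\to C(\mathcal X)$ is bounded, define
$$\omega_\alpha(\delta):=\sup\{\|\partial^\alpha f\|_\infty: f\in\mathcal H_\Gamma,\ \|f\|_{\mathcal H_V}\le1,\ \|Uf\|_2\le\delta\}.$$

**Proposition 2.** *Under Assumptions 1 and 2 with $T<\infty$,*
$$\sup_{V\in\mathcal H_\Gamma,\ \|V\|_{\mathcal H_V}\le1}\ \sup_{x\in\mathcal X}E|\partial^\alpha\hat V_n(x)-\partial^\alpha V(x)|^2\le C\,\omega_\alpha(n^{-1/2})^2 .$$
*If the $x_i$ also have uniformly bounded densities, this risk is at least $c\,\omega_\alpha(n^{-1/2})^2$ for every estimator.*

*Proof.* See Appendix E. ∎

**Matérn kernels.** By Theorem 1(c), the risk is $O(n^{-(2s-2|\alpha|-d)/(2s)})$. This is the classical pointwise rate for noisy observations of $V$ itself. Under the conditions of Theorem 1(d) and with bounded sampling densities, it is minimax for every system with a rest point. The case $|\alpha|=1$ controls the gradient used in the barrier-certified policy update of [1]. Under Theorem 2 with $s\neq d-1$, the risk for $\alpha=0$ improves to $O(n^{-(1-\vartheta_*)})$.

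**Gaussian kernels.** Elements of the unit ball extend to entire functions that are uniformly bounded on bounded subsets of $\mathbb C^d$ [7]. By Cauchy's estimates, their Taylor polynomials $P$ of degree $N\geq1$ satisfy $\|f-P\|_\infty+\operatorname{Lip}(f-P)\le Ce^{-N}$.

A Lipschitz domain is quasiconvex and is a union of congruent convex cones. Markov's inequality on these cones [12] gives $\operatorname{Lip}P\le CN^2\|P\|_\infty$, and hence $\operatorname{Lip}f\le CN^2(\|f\|_\infty+e^{-N})$.

Under the conditions of Theorem 1(b), take $r=cN^{-2}$ and $N=\lceil\log(1/\delta)\rceil$ in (1). We obtain $\omega_0(\delta)\le C\delta\log^d(1/\delta)$ for $\delta\le1/2$. The risk is therefore $O((\log n)^{2d}/n)$.

## 7 Conclusion and future work

We strengthened the correspondence between VFs and immediate costs in [1] to sharp stability estimates that need only Lipschitz coefficients. They show that estimating a VF pointwise from costs is no slower than estimating it from direct observations.

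Three questions remain. First, as in [1], we assume known dynamics and $V\in\mathcal H_V$, and do not treat misspecification. Second, we have not found the optimal exponent for systems with exits but no rest points. Lastly, at $s=d-1$, Theorem 2 determines the exponent but not the logarithmic factor.

## Appendix A. Tools to prove Theorem 1

We use the standard moment bounds [13]: for $q\ge2$ and $t\le1$,
$$E\sup_{u\le1}|X^x_u-X^y_u|^q\le C_q|x-y|^q,\qquad E\sup_{u\le t}|X^x_u-x|^2\le Ct\,\nu(x)^2.\tag{A.1}$$
The constants here and in Lemmas A.1 and A.2 depend only on $\Lambda$ and the dimensions (and on $q$).

**Dynkin's formula.** For $f\in C^2(\mathcal X)$, $x\in D$ and a bounded stopping time $S\le\tau^x$,
$$f(x)=E\,e^{-\beta S}f(X^x_S)+E\int_0^Se^{-\beta u}Uf(X^x_u)\,du.\tag{A.2}$$
This follows from Itô's formula on a compact exhaustion of $D$ and dominated convergence.

We also use the weight
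$$w(y):=\frac1{1+|y|^2}\le4\sum_{k\ge0}4^{-k}\mathbf 1\{|y|\le2^k\}.\tag{A.3}$$
A quotient with positive numerator and zero denominator is read as $+\infty$.

**Lemma A.1 (occupation of balls).** *For all $x,z\in\mathbb R^d$ and $\rho>0$,*
$$E\int_0^1\mathbf 1\{|X^x_t-z|\le\rho\}\,dt\le C\rho/\nu(x).$$

*Proof.* Steps 1 and 2 prove the bound with $\nu(z)$ in place of $\nu(x)$. For this we may assume $\nu(z)>0$. The change of variables $y\mapsto(y-z)/\nu(z)$ preserves $\Lambda$, so we take $z=0$ and $\nu(0)=1$. Put $\sigma:=|\eta(0)|\le1$ and
$$O(\rho):=\sup_xE\int_0^1\mathbf 1\{|X^x_t|\le\rho\}\,dt\le1.$$
We must show $O(\rho)\le C\rho$. Let $N\ge4$ be a constant to be fixed.

*Step 1: $\rho\ge N\sigma^2$.* Suppose first that $\rho\le1$. Then $\sigma\le1/2$ and $|h(0)|\ge1/2$. Set
$$e=\frac{h(0)}{|h(0)|},\qquad \ell(y)=(\rho^2+|y|^2)^{1/2},\qquad \varphi(y)=\frac{\rho\,(e\cdot y)}{\ell(y)}.$$
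Direct differentiation gives
$$|\varphi|\le\rho,\qquad e\cdot\nabla\varphi\ge\rho^3/\ell^3,\qquad|\nabla\varphi|\le C\rho/\ell,\qquad|\nabla^2\varphi|\le C\rho/\ell^2.$$
Since $|h(y)-h(0)|\le\Lambda|y|$ and $|\eta(y)|^2\le2\sigma^2+2\Lambda^2|y|^2$, it follows that
$$\mathcal L\varphi(y)\ge c\,\mathbf 1\{|y|\le\rho\}-C\rho-CN^{-1}w(y/\rho).$$
Itô's formula and (A.3) give
$$O(\rho)\le C_1\rho+C_1N^{-1}\sum_{k\ge0}4^{-k}O(2^k\rho),$$
with $C_1\ge1$ independent of $N$. This inequality also holds, trivially, for $\rho>1$.

For any positive $\rho_0\ge N\sigma^2$, the number $A=\sup_{\rho\ge\rho_0}O(\rho)/\rho$ is finite and satisfies $A\le C_1+2C_1A/N$. Fixing $N=4C_1$ yields $A\le2C_1$.

*Step 2: $\rho<N\sigma^2$.* Put $r=\sigma^2/(4\Lambda\sqrt d)$. Step 1 gives $O(2r)\le O(N\sigma^2)\le C\sigma^2$. By monotonicity, this settles the case $\rho\ge r$.

For $\rho<r$, choose a unit vector $e$ with $|\eta(0)^{\mathsf T}e|\ge\sigma/\sqrt d$. On $B(0,2r)$ we have
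$$|\eta^{\mathsf T}e|\ge\sigma/(2\sqrt d),\qquad|\eta|\le2\sigma,\qquad|h|\le2.$$
Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $B(0,1)$ and supported in $B(0,2)$. Set
$$\psi(y)=\chi(y/r)q(y),\qquad q(y)=(\rho^2+(e\cdot y)^2)^{1/2}.$$
On $B(0,2r)$ we have $q\le3r$, $|\nabla q|\le1$ and $\nabla^2q=\rho^2q^{-3}ee^{\mathsf T}$. The terms of $\mathcal L\psi$ that do not involve $\nabla^2q$ are bounded by $C(1+\sigma^2/r)\le C$. Hence
$$\mathcal L\psi(y)\ge c\sigma^2\rho^{-1}\mathbf 1\{|y|\le\rho\}-C\,\mathbf 1\{|y|\le2r\}.$$
Itô's formula gives $c\sigma^2O(\rho)/\rho\le3r+CO(2r)\le C\sigma^2$, as required.

*Step 3: replacing $\nu(z)$ by $\nu(x)$.* We return to the original coordinates and assume $\nu(x)>0$. From any point of positive speed, let $S$ be the first time at which the speed has halved. Since $\nu$ is $\Lambda$-Lipschitz, (A.1) gives $P(S\le t)\le Ct$ for $t\le1$. Thus
$$Ee^{-\lambda S}\le Ct+e^{-\lambda t}\le\tfrac12$$
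for suitable constants $t$ and $\lambda$. By the strong Markov property, $k$ successive halvings occur by time one with probability at most $e^\lambda2^{-k}$. Therefore
$$P\Big(\inf_{t\le1}\nu(X^x_t)\le a\Big)\le Ca/\nu(x),\qquad a>0.$$
On the closed ball of radius $\rho$ about $z$, the speed is at most $\nu(z)+\Lambda\rho$. Apply the strong Markov property at the hitting time of this ball, followed by Steps 1 and 2. The occupation time is then at most
$$C\,\frac{\nu(z)+\Lambda\rho}{\nu(x)}\min\Big\{1,\frac\rho{\nu(z)}\Big\}\le\frac{C\rho}{\nu(x)}.\qquad∎$$

**Lemma A.2 (averaging over starting points).** *Let $g\ge0$ be bounded, upper semicontinuous and compactly supported. For $x\in\mathbb R^d$, $\varepsilon>0$ and $0<t\le1$,*
$$\varepsilon^{-d}\int_{B(x,\varepsilon)}E\int_0^tg(X^y_u)\,du\,dy\le C\,t^{1/2}\varepsilon^{-d/2}\min\Big\{1,\frac{\varepsilon}{\nu(x)}\Big\}^{1/2}\|g\|_{L^2(\mathbb R^d)}.$$

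*Proof.* We first show that, for $u\le1$,
$$\int_{B(x,\varepsilon)}Eg(X^y_u)\,dy\le C\varepsilon^{d/2}\Big(\int g(z)^2\,Ew\Big(\frac{z-X^x_u}\varepsilon\Big)dz\Big)^{1/2}.\tag{A.4}$$
Suppose that $g$ is continuous, and that $h,\eta$ are smooth with bounded derivatives of all positive orders. Then $y\mapsto X^y_u$ is almost surely a diffeomorphism [13]. Writing $\eta_k$ for the columns of $\eta$, its Jacobian determinant $J_y$ satisfies Liouville's formula
$$\log J_y=\int_0^u\Big(\operatorname{div}h-\tfrac12\sum_k\operatorname{tr}\big((\nabla\eta_k)^2\big)\Big)(X^y_v)\,dv+\sum_k\int_0^u\operatorname{div}\eta_k(X^y_v)\,dW^k_v.$$
The integrands are bounded in terms of $\Lambda$ and the dimensions, so $EJ_y^{-2}\le C$.

Put $w_y=w((X^y_u-X^x_u)/\varepsilon)$. By (A.1) with $q=4$, we have $Ew_y^{-2}\le C$ for $y\in B(x,\varepsilon)$. The Cauchy–Schwarz inequality bounds the left side of (A.4) by
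$$\Big(E\int g(X^y_u)^2w_yJ_y\,dy\Big)^{1/2}\Big(\int_{B(x,\varepsilon)}E\,[w_y^{-1}J_y^{-1}]\,dy\Big)^{1/2}.$$
The second factor is at most $C\varepsilon^{d/2}$. Substituting $z=X^y_u$ in the first gives (A.4).

For Lipschitz coefficients, mollification preserves $\Lambda$ and the corresponding solutions converge in mean square. Dominated convergence then gives (A.4) for continuous $g$. The general $g$ is a decreasing limit of continuous compactly supported functions, so (A.4) holds for it too.

Finally, integrate (A.4) over $u\in[0,t]$ and apply Cauchy–Schwarz in $u$. Lemma A.1 and (A.3) give
$$\sup_z\int_0^1Ew\big((z-X^x_u)/\varepsilon\big)\,du\le C\min\{1,\varepsilon/\nu(x)\},$$
which completes the proof. ∎

If $D$ is a Lipschitz domain, the cone condition implies that
$$D\cap B(x,\rho)\text{ contains a ball of radius }c\rho\qquad(x\in\mathcal X,\ 0<\rho\le1).\tag{A.5}$$
From now on, $\gamma:=s-d/2>2$.

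**Lemma A.3 (local interpolation).** *Let $D$ be a Lipschitz domain and $f\in H^s(D)$. There is a measure $m$ on $\mathbb R^d$, of mass at most $C\|f\|_{H^s}^2$, with the following property. If*
$$A_\rho(x):=\|f\|_\infty+\rho^\gamma m(B(x,\rho))^{1/2},$$
*then for all $x,y\in\mathcal X$, $0<\rho\le1$ and $|\alpha|<\gamma$,*
$$|\partial^\alpha f(x)|\le C\rho^{-|\alpha|}A_\rho(x),\qquad|f(y)-f(x)|\le C\rho^{-1}|y-x|\,A_\rho(x).$$

*Proof.* Extend $f$ boundedly to $F\in H^s(\mathbb R^d)$, and let $k=\lfloor s\rfloor$. If $s=k$, let $m$ have density $|\nabla^kF(x)|^2$. Otherwise, let it have density
$$\int\frac{|\nabla^kF(x)-\nabla^kF(z)|^2}{|x-z|^{d+2(s-k)}}\,dz.$$
On the unit ball, the $H^s$ distance from a function to the polynomials of degree less than $s$ is bounded by a constant times its $H^s$ seminorm [14]. By Sobolev embedding and scaling to $B=B(x,\rho)$, there is such a polynomial $P$ with
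$$\rho^{|\alpha|}\|\partial^\alpha(F-P)\|_{L^\infty(B)}\le C\rho^\gamma m(B)^{1/2},\qquad|\alpha|<\gamma.$$
In particular, $|P|\le CA_\rho(x)$ on the ball given by (A.5). Equivalence of norms on polynomials gives $\rho^{|\alpha|}|\partial^\alpha P|\le CA_\rho(x)$ on $B$, and the same bound follows for $F$.

This proves the first claim, and the second when $|y-x|<\rho$. For $|y-x|\ge\rho$, use $|f(y)-f(x)|\le2\|f\|_\infty$. ∎

## Appendix B. Proof of Theorem 1

Define a positive operator on bounded Borel functions on $D$ by
$$Qv(x):=e^{-\beta}E[\mathbf 1\{\tau>1\}v(X^x_1)].$$
If $f\in C(\mathcal X)$ vanishes on $\Gamma$, Assumption 2 and dominated convergence give
$$Q^k|f|(x)=e^{-\beta k}E[\mathbf 1\{\tau>k\}|f(X^x_k)|]\longrightarrow0.\tag{B.1}$$

**Proof of (a).** Suppose that $Uf=0$ and $f|_\Gamma=0$. Formula (A.2) with $S=k\wedge\tau$ gives $f=Q^kf$ on $D$. By (B.1) and continuity, $f=0$ on $\mathcal X$. Hence the inner product on $\mathcal H_R$ is well defined, and $U$ is an isometric isomorphism.

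The functional $f\mapsto Uf(y)$ is bounded on $\mathcal H_\Gamma$. Its representer $K_y$ satisfies $K_y(x)=\langle K_y,\kappa^\Gamma(x,\cdot)\rangle=K(x,y)$. Finally,
$$\langle Uf,UK_y\rangle_{\mathcal H_R}=\langle f,K_y\rangle_{\mathcal H_V}=Uf(y),$$
so $UK_y=\kappa(\cdot,y)$ has the reproducing property.

**Proof of (b).** Put $L=\operatorname{Lip}f$, $\delta=\|Uf\|_2$ and $g=|Uf|\mathbf 1_{\mathcal X}$. Define the one-step defect
$$v:=(|f|-Q|f|)_+.$$
Iterating $|f|\le v+Q|f|$ and using (B.1), we obtain
$$|f|\le\sum_{k\ge0}Q^kv\quad\text{on }D.\tag{B.2}$$

*Step 1: bounding the defect.* Fix $x\in D$, $0<\varepsilon\le1$ and $y\in D\cap B(x,\varepsilon)$. With $S=\tau^x\wedge\tau^y\wedge1$, we have almost surely
$$e^{-\beta S}|f(X^y_S)|\le e^{-\beta}\mathbf 1\{\tau^x>1\}|f(X^x_1)|+L|X^x_S-X^y_S|.$$
Indeed, if $S=\tau^y$, the left side vanishes. If $S=\tau^x$, then $f(X^x_S)=0$. In the remaining case, $S=1<\tau^x$.

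Applying (A.2) at $y$ and then (A.1) gives
$$|f(x)|\le\varepsilon L+|f(y)|\le Q|f|(x)+C\varepsilon L+E\int_0^1g(X^y_u)\,du.$$
Average over $y$, using (A.5) and Lemma A.2. This yields
$$v(x)\le C\Big(\varepsilon L+\varepsilon^{-d/2}\min\{1,\varepsilon/\nu(x)\}^{1/2}\delta\Big).\tag{B.3}$$
Write $\mathcal E:=rL+r^{-d/2}\delta$.

*Step 2: $\beta>0$.* Taking $\varepsilon=r$ gives $v\le C\mathcal E$. Since $\sum_kQ^k1\le(1-e^{-\beta})^{-1}\le T$, inequality (B.2) proves (1).

*Step 3: $\beta=0$.* Put $a=\nu(x)/r$. If $a>1$, take $\varepsilon=ra^{-1/(d+1)}$ in (B.3). Then
$$\varepsilon^{-(d-1)/2}\nu(x)^{-1/2}=r^{-d/2}a^{-1/(d+1)},$$
so $v(x)\le C\mathcal Ea^{-1/(d+1)}$.

If $a\le1$, use $Q|f|(x)=E|f(X^x_{\tau\wedge1})|$ and (A.1) to obtain
$$v(x)\le L\,E|X^x_{\tau\wedge1}-x|\le CL\nu(x)\le C\mathcal Ea.$$
In particular, $v$ vanishes at rest points.

Thus $v\le C\mathcal E\,\Psi(\nu/r)$, where $\Psi(a)=\min\{a,a^{-1/(d+1)}\}$. Grouping the terms of (B.2) by dyadic speed gives
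$$\|f\|_\infty\le C\mathcal E\,T\sum_{j\in\mathbb Z}\ \sup_{2^j\le b<2^{j+1}}\Psi(b/r).$$
The last sum is dominated by two geometric series, uniformly in $r$. This proves (1).

**Proof of (c).** Let $M=\|f\|_\infty$ and $0<\rho\le1$. Lemma A.3 gives $L\le C\rho^{-1}(M+\rho^\gamma\|f\|_{H^s})$. Take $r=c\rho/T$ in (1), with $c$ small enough to absorb the resulting multiple of $M$. With constants now depending on $T$,
$$M\le C\big(\rho^{-d/2}\delta+\rho^\gamma\|f\|_{H^s}\big).$$
A second application of Lemma A.3 gives
$$\|\partial^\alpha f\|_\infty\le C\rho^{-|\alpha|-d/2}\big(\delta+\rho^s\|f\|_{H^s}\big).$$
For $f\ne0$ we have $0<\delta\le C_2\|f\|_{H^s}$. Choosing $\rho^s=\delta/(C_2\|f\|_{H^s})$ proves (2).

**Proof of (d).** Suppose that $x_*\in\mathcal X$ is a rest point. By (A.5) and the finiteness of $\Gamma\cap D$, the set $(D\setminus\Gamma)\cap B(x_*,\rho)$ contains a ball $B(x_\rho,c\rho)$ for every $0<\rho\le1$. Choose $\psi\in C_c^\infty(B(0,1))$ with $\partial^\alpha\psi(0)\ne0$, and set
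$$f_\rho(x)=\rho^\gamma\psi\big((x-x_\rho)/(c\rho)\big)\in\mathcal H_\Gamma.$$
On its support, $\nu\le\Lambda\rho$, so $|Uf_\rho|\le C\rho^\gamma$. Therefore
$$\|f_\rho\|_{H^s}\le C,\qquad\|Uf_\rho\|_2\le C\rho^s,\qquad\|\partial^\alpha f_\rho\|_\infty\ge c\rho^{s(1-\vartheta)}.$$
Letting $\rho\to0$ excludes every smaller exponent. These functions also show that $\omega_\alpha(\delta)\ge c\delta^{1-\vartheta}$ for small $\delta$.

Conversely, suppose that there is no rest point. Then $\nu$ is bounded above and away from zero on $\mathcal X$. Only finitely many dyadic speeds occur, so $\sum_kQ^k1\le C$ also when $\beta=0$. Now (B.2) and (B.3) give
$$M\le C\big(rL+r^{-(d-1)/2}\delta\big).$$
Repeat the proof of (c), choosing $\rho^{s-1/2}=\delta/(C_2\|f\|_{H^s})$. This gives (2) with the exponent
$$\frac{|\alpha|+(d-1)/2}{s-1/2}<\vartheta.\qquad∎$$

## Appendix C. Proof of Theorem 2

We compare neighboring trajectories over a sequence of time scales. The comparisons are made at random times, at which the local Sobolev energy of $f$ is small on average.

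**Upper bound.** Let $f\ne0$ and let $m$ be given by Lemma A.3. Divide $f$ by a fixed large multiple of $\|f\|_{H^s}$, so that $m(\mathbb R^d)\le1$ and $M:=\|f\|_\infty\le1$. It suffices to bound $M$ by the stated power of $\delta:=\|Uf\|_2$. Constants may depend on $\beta$ and on $\min_{\mathcal X}\nu>0$.

*Step 1: the scales.* Let $J\ge0$ be the largest integer with $2^{-J}\ge M^{1/\gamma}$. For $0\le j\le J$, define $t_j$ and $\rho_j$ by
$$t_j=2^{-j},\qquad\rho_j^{2\gamma+1}=M^2t_j.$$
Then $\rho_j\le1$ and $\rho_J\asymp t_J\asymp M^{1/\gamma}$.

Let $S_j$ be uniform on $[t_j/2,t_j]$, with these times independent of each other and of $W$. Put $S_{J+1}=0$, so that $S_{j+1}\le S_j$ for all $j$. Fix $x\in D$ and write $\xi_j=X^x_{S_j}\in D$.

For $i\le J$, Fubini's theorem and Lemma A.1 give $E\,m(B(\xi_i,\rho_j))\le C\rho_j/t_i$. Consequently,
$$EA_{\rho_j}(\xi_j)^2+EA_{\rho_j}(\xi_{j+1})^2\le CM^2,\qquad0\le j\le J.\tag{C.1}$$
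For the term involving $\xi_{J+1}=x$, we used instead $m(\mathbb R^d)\le1$ and $\rho_J^\gamma\le CM$.

*Step 2: one comparison.* Let $0<\theta_j\le1$ and $\varepsilon_j=\theta_j\rho_j$. Condition on the times $S_i$ and on the Brownian path up to $S_{j+1}$. Choose $Y_0$ uniformly in $D\cap B(\xi_{j+1},\varepsilon_j)$. Let $Y$ solve the SDE driven by the increments of $W$ after $S_{j+1}$, and put $\Delta=S_j-S_{j+1}\le t_j$.

By (A.1), both $|Y_0-\xi_{j+1}|$ and $|Y_\Delta-\xi_j|$ have second moment at most $C\varepsilon_j^2$. Lemma A.3, Cauchy–Schwarz and (C.1) give
$$E|f(Y_0)-f(\xi_{j+1})|+E|f(Y_\Delta)-f(\xi_j)|\le C\theta_jM.$$
Lemma A.2, applied conditionally, gives
$$E\int_0^\Delta|Uf(Y_u)|\,du\le Ct_j^{1/2}\varepsilon_j^{-(d-1)/2}\delta.$$
Applying (A.2) to $Y$ and combining these bounds, we obtain
$$\big|E\big[e^{-\beta S_{j+1}}f(\xi_{j+1})-e^{-\beta S_j}f(\xi_j)\big]\big|\le C\big(\theta_jM+\theta_j^{-(d-1)/2}a_j\delta\big),$$
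where
$$a_j:=t_j^{1/2}\rho_j^{-(d-1)/2}=M^{-1}\rho_j^{\,s-d+1}.$$

*Step 3: summation.* Sum over $j$, use $S_0\ge1/2$, and take the supremum over $x$. This gives
$$(1-e^{-\beta/2})M\le C\sum_{j=0}^J\big(\theta_jM+\theta_j^{-(d-1)/2}a_j\delta\big).\tag{C.2}$$

If $s\ne d-1$, the sequence $a_j$ is geometric, with a ratio different from one that depends only on $s$ and $d$. Put $a_*=\max\{a_0,a_J\}$ and $\theta_j=c(a_j/a_*)^{1/d}$. For small $c$, the terms containing $M$ are absorbed into the left side. The remaining terms form a geometric sum bounded by $Ca_*\delta$. Hence $M\le Ca_*\delta$. Since
$$a_0=M^{-(d-1)/(2\gamma+1)},\qquad a_J\asymp M^{-(d-2)/(2\gamma)},$$
we have either $M\le C\delta^{1-(d-1)/(2s)}$ or $M\le C\delta^{1-(d-2)/(2s-2)}$. As $\delta\le C$, both imply $M\le C\delta^{1-\vartheta_*}$.

If $s=d-1$, then $\vartheta_*=1/2$ and $a_j=1/M$. Taking $\theta_j=c/(J+1)$ in (C.2) gives
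$$M^2\le C\delta\,\big(1+\log(1/M)\big)^{(d+1)/2}.$$
This implies the estimate with every exponent in $(1/2,1]$.

**Lower bound.** For $d\ge2$, put
$$\zeta(x)=\big((x_1^2+x_2^2)^{1/2}-2,\ x_3,\dots,x_d\big),\qquad\mathcal X=\{|\zeta|\le1\}.$$
Take $h(x)=(-x_2,x_1,0,\dots,0)$ and $\eta=0$. This rotation preserves $\zeta$ and has no rest point in $\mathcal X$.

First, let $f_\rho=\rho^{s-(d-1)/2}\psi(\zeta/\rho)$, where $\psi$ is a nonzero smooth bump on $\mathbb R^{d-1}$ and $\rho$ is small. For each integer $k\geq0$ we have $\|f_\rho\|_{H^k}\le C\rho^{s-k}$, so interpolation gives $\|f_\rho\|_{H^s}\le C$. Since $Uf_\rho=\beta f_\rho$, we have $\|Uf_\rho\|_2\le C\rho^s$. Every valid exponent is therefore at least $(d-1)/(2s)$.

Second, take a rescaled bump of radius $\rho$ and height $\rho^\gamma$ about an interior point. It has bounded $H^s$ norm. Because $U$ has order one, its residual has $L^2$ norm at most $C\rho^{s-1}$. Every valid exponent is therefore at least $1-\gamma/(s-1)=(d-2)/(2s-2)$. ∎

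## Appendix D. Proof of Proposition 1

In the first case, $\tau<\infty$ almost surely and $T\le2+\sup_xE\tau^x$.

In the second case, translate so that $x_\infty=0$. By Jensen's inequality, we may assume $p\le1$. Since $\sum_kE|X^x_k|^p<\infty$, we have $X^x_k\to0$ almost surely, which gives (ii).

The solution starting from $0$ is constant. Hence $\nu(0)=0$ and $\nu(x)\le\Lambda|x|$. Fix $t$ with $Ae^{-\lambda t}\le1/2$. The second bound in (A.1) holds on $[0,t]$ with a larger constant, so
$$|x|^p\le E|X^x_t|^p+E|X^x_t-x|^p\le\tfrac12|x|^p+C\nu(x)^p.$$
Thus $\nu(x)\asymp|x|$ on $\mathcal X$.

Start from a point of $\{z\in D:2^j\le\nu(z)<2^{j+1}\}$. By Markov's inequality, the probability of being in this set at time $k$ is at most $Ce^{-\lambda k}$, uniformly in $j$. Applying the strong Markov property at the first integer-time visit to the set gives $T<\infty$. ∎

## Appendix E. Proof of Proposition 2

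**Upper bound.** We work in $\mathcal H_\Gamma$. Let $K_i=K(\cdot,x_i)$, let $\ell$ represent $f\mapsto\partial^\alpha f(x)$, and put
$$Z_n=\Big(I+\mu^{-2}\sum_{i\le n}K_i\otimes K_i\Big)^{-1}.$$
Then $\hat V_n=\mu^{-2}Z_n\sum_iy_iK_i$, so
$$\hat V_n-V=-Z_nV+\mu^{-2}Z_n\sum_i\epsilon_iK_i.$$
Given the sample points, the mean squared error is
$$\langle\ell,Z_nV\rangle^2+\langle\ell,(Z_n-Z_n^2)\ell\rangle\le\langle\ell,Z_n\ell\rangle,\tag{E.1}$$
because $\|V\|\le1$.

Define a positive operator $\Phi$ by $\langle f,\Phi f\rangle=\|Uf\|_2^2$, and set $b=p_0/(\mu^2+\sup_z\kappa(z,z))$. The Sherman–Morrison formula reads
$$Z_{i+1}=Z_i-\frac{Z_i(K_{i+1}\otimes K_{i+1})Z_i}{\mu^2+\langle K_{i+1},Z_iK_{i+1}\rangle}.$$
Let $B_i=EZ_i$, which is boundedly invertible. We have
$$B_{i+1}\preceq B_i-b\,E[Z_i\Phi Z_i]\preceq B_i-bB_i\Phi B_i\preceq(B_i^{-1}+b\Phi)^{-1}.$$
The first inequality uses $Z_i\preceq I$ and the sampling assumption. The second is Jensen's inequality for the quadratic form of $\Phi$. The third follows from $I-A\preceq(I+A)^{-1}$ with $A=bB_i^{1/2}\Phi B_i^{1/2}$.

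By induction, $B_n\preceq(I+nb\Phi)^{-1}$. Therefore
$$E\langle\ell,Z_n\ell\rangle\le\sup\{\langle\ell,f\rangle^2:\|f\|^2+nb\|Uf\|_2^2\le1\}\le\omega_\alpha\big((nb)^{-1/2}\big)^2.$$
The function $\omega_\alpha$ is nondecreasing and satisfies $\omega_\alpha(a\delta)\le a\,\omega_\alpha(\delta)$ for $a\ge1$. Together with (E.1), this proves the upper bound.

**Lower bound.** We first check that every $f\in\mathcal H_\Gamma$ is the VF of the cost $Uf$. By (A.2) and (B.1), only the absolute integrability of the cost needs proof, and this is clear when $\beta>0$. When $\beta=0$, we have $|Uf|\le C\nu$ on $\mathcal X$. Then (A.1) and a summation over dyadic speeds give
$$E\int_0^\tau\nu(X^x_t)\,dt\le C\sum_kQ^k\nu(x)\le CT\max_{\mathcal X}\nu<\infty.$$

Now choose $f\in\mathcal H_\Gamma$ and $x\in\mathcal X$ with
$$\|f\|\le1,\qquad\|Uf\|_2\le n^{-1/2},\qquad|\partial^\alpha f(x)|\ge\tfrac12\omega_\alpha(n^{-1/2}).$$
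The Kullback–Leibler divergence between the laws of the data under $V=f$ and $V=0$ is
$$\frac1{2\mu^2}\sum_iE\,[Uf(x_i)^2]\le C.$$
A divergence of at most $C$ forces every test between the two hypotheses to have maximal error probability at least $e^{-C}/4$ [15, Theorem 2.2]. Hence every estimator has mean squared error at least $c|\partial^\alpha f(x)|^2$ under one of them. ∎
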